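\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\asinh}{arcsinh}

\title{Online Contextual Decision-Making with Knapsacks\\ below the Square-Root Rate}
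\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $T$ rounds of decisions under hard budgets, where the reward and the resource consumption of a decision must be predicted from a context. Regret $o(\sqrt T)$ was previously known for finitely many contexts and for well-specified linear models. We prove that it is attainable whenever the optimal dual price is unique, and hence at almost every budget. This holds for arbitrary distributions in the external factor model of Chen et al.\ (2024), which answers their question beyond finite supports, and for every Donsker policy class, even a misspecified one. When consumption is noisy, uniqueness is also necessary. We further bound the regret of any learner by a localized Smart Predict-then-Optimize (SPO) risk plus a control term that is $O(\log T)$ at almost every budget. Under a margin condition, the fast rates of unconstrained learning therefore carry over, including the exact minimax rate for H\"older models. Our algorithm refits its policy on past data at the current dual price, as proposed by Liu and Grigas (2022), and uses a dual update whose regret is controlled by the dispersion of its own prices.
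\end{abstract}

\section{Introduction}

Many allocation decisions are made before either their benefit or their cost is known. A clinic assigns a treatment without knowing how much care the patient will need, and an advertiser places a bid without knowing what it will pay. In such problems the decision-maker must learn to predict outcomes from contextual features. At the same time, it must pace its spending so that the budget neither runs out early nor goes unused.

Each task is well understood in isolation. Without budgets, predict-then-optimize methods have excess risk far below $N^{-1/2}$ after $N$ samples when few contexts are close to a tie \cite{AT07,HKM22}. Without prediction, meaning that outcomes are seen before the decision, regret can be logarithmic in the horizon $T$ \cite{LY22,Bray25}. For the combined problem, the bounds for general prediction models are all of order $\sqrt T$ or larger \cite{LG22,Han23,SZSF24}. Chen et al.\ \cite{Chen24} asked whether $o(\sqrt T)$ regret is possible under assumptions that almost all instances satisfy. They showed that it is when the underlying distributions have finite support. For continuous distributions, their bounds require smooth densities and exceed $\sqrt T$. In this work, we answer the question for arbitrary distributions under full information.

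Our starting point is an idea of Liu and Grigas \cite{LG22}: re-price the entire history with the current dual variables, and fit a decision rule to the re-priced data. The regret then splits into the excess SPO risk \cite{EG22} of the fitted rules and the regret of the dual updates. We localize both parts. For the dual part, we give an update whose regret against \emph{every} price is small whenever its own iterates concentrate near \emph{some} price. If the iterates do not concentrate, the growth of the dual function compensates for the loss. For the learning part, we discount the SPO risk by the suboptimality, at the optimal price, of the two policies being compared. We obtain three results.
\begin{enumerate}
\item Regret is $o(\sqrt T)$ whenever the optimal dual price is unique (Theorem~\ref{thm:little}). No margin, density, realizability or primal uniqueness condition is needed. With noisy consumption, the optimal regret is $\Theta(\sqrt T)$ in every other case (Corollary~\ref{cor:dich}).
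\item For any learner and any form of feedback, regret is at most twice the cumulative localized SPO risk plus a control term (Theorem~\ref{thm:add}). The control term is $O(\log T)$ at almost every budget, and Theorem~\ref{thm:lower} gives a corresponding lower bound.
\item Under a margin condition we obtain explicit rates (Section~\ref{sec:rates}). With margin exponent one, they are $O(\log T)$ in the model of \cite{Chen24} and $O(T^{p/(2\beta+p)})$ for $\beta$-H\"older models with $p$ features. They are $\widetilde O(T^{1/3})$ for misspecified classes of finite Natarajan dimension and for linear models with bandit feedback.
\end{enumerate}

The closest earlier results are the following. For finite supports and a unique, non-degenerate fluid solution, \cite{Chen24} obtains $O(1)$ regret, which is sharper than our bound in that case. Xu \cite{Xu26} obtains $O(\log^3T)$ with bandit feedback, finitely many contexts and known consumption. Ma, Xia and Jiang \cite{MXJ23} obtain polylogarithmic regret for sparse linear models under covariate diversity, a margin condition and dual non-degeneracy. We know of no earlier $o(\sqrt T)$ bound for continuous contexts with nonparametric or misspecified models. When nothing has to be predicted, the link between regret and the curvature of the fluid problem is studied in \cite{BBP24,BKK22}, and first-order methods that beat $\sqrt T$ are given in \cite{MCTX22,Gao25,Lyu26}. Dual online learning for allocation is developed in \cite{AD15,AD16}. Without constraints, $o(N^{-1/2})$ excess risk over Donsker classes was shown by Luedtke and Chambaz \cite{LC20}.

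\paragraph{Notation.} We write $e_i$ for the $i$-th unit vector, $y_+=\max\{y,0\}$, and $\bbP_N$ for the empirical measure of the first $N$ observations. Vector inequalities are coordinatewise. The letter $C$ denotes constants that do not depend on $T$ or $N$, and $\widetilde O$ hides powers of $\log T$. We assume $T\ge2$, and we assume that the suprema and selections below are measurable.

\section{Contextual decision-making with knapsacks and preliminaries}\label{sec:model}

Let $\calS\subseteq\R^d$ be a compact convex decision set with $0\in\calS$. The tuples $(x_t,r_t,V_t)\in\R^p\times\R^d\times\R^{d\times m}$ are i.i.d.\ from an unknown distribution $\bbP$. In round $t$ we see the context $x_t$ and choose $w_t\in\calS$. We then earn $r_t^\top w_t$ and consume $v_t:=V_t^\top w_t$. The pair $(r,V)$ is bounded, with $r^\top w\in[0,1]$ and $V^\top w\in[0,1]^m$ for all $w\in\calS$. For a known $b\in(0,1]^m$, the constraint $\sum_{t\le T}v_t\le Tb$ must hold on every sample path. The reward and consumption of the chosen decision are always observed. Under \emph{full information}, $(r_t,V_t)$ is also revealed after each round.

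\begin{example}[External factor model \cite{Chen24}]\label{ex:factor}
Let $(r_t,V_t)=\mu(x_t,\xi_t)$, where $\mu$ is a known bounded function. The factor $\xi_t$ is independent of $x_t$ and is revealed after the round. The distributions of $x_t$ and $\xi_t$ are unknown and arbitrary. Finitely many actions together with a null action correspond to $\calS=\mathrm{conv}\{0,e_1,\dots,e_d\}$.
\end{example}

\paragraph{Benchmark.} A policy is a measurable map $\pi:\R^p\to\calS$. Put $\rew(\pi):=\E[r^\top\pi(x)]$ and $\con(\pi):=\E[V^\top\pi(x)]$. Fix a class $\Pi$ of policies that contains the zero policy, and let $\bar\Pi$ be its convex hull.

\begin{definition}
The fluid value and the regret are
\[
\OPT=\OPT(b):=\sup\{\rew(\pi):\pi\in\bar\Pi,\ \con(\pi)\le b\},\qquad
\Reg_T:=T\cdot\OPT-\E\sum_{t=1}^Tr_t^\top w_t .
\]
\end{definition}

When $\Pi$ contains all policies, this is the benchmark of \cite{LG22,Chen24}. We always take this $\Pi$ in Example~\ref{ex:factor}. A smaller $\Pi$ represents a possibly misspecified model.

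\paragraph{Primal-dual formulation.} For a price $\lambda\ge0$, define
\[
L(\pi,\lambda):=\rew(\pi)+\lambda^\top(b-\con(\pi)),\qquad D(\lambda):=\sup_{\pi\in\Pi}L(\pi,\lambda)=\sup_{\pi\in\bar\Pi}L(\pi,\lambda).
\]
The function $D$ is convex and Lipschitz. The zero policy is strictly feasible, so $\OPT=\min_{\lambda\ge0}D(\lambda)$. Fix a minimizer $\lambda^*$. Every minimizer satisfies $b^\top\lambda^*=L(0,\lambda^*)\le\OPT\le1$. We set $Z:=2/\min_ib_i$ and $\Lambda:=[0,Z]^m$, so that $\lambda^*\in[0,Z/2]^m$. The dual and primal gaps are
\[
\varphi(\lambda):=D(\lambda)-\OPT\ge0,\qquad \Delta(\pi):=\OPT-L(\pi,\lambda^*)\ge0 .
\]

\begin{definition}
The \emph{control modulus} is $\psi(s):=\max_{\lambda\in\Lambda}\{s\|\lambda-\lambda^*\|_1-\varphi(\lambda)\}$ for $s\ge0$. The budget $b$ is \emph{regular} if there is $\kappa>0$ such that $\psi(s)\le\kappa s^2$ for all $s\ge0$.
\end{definition}

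The modulus is nondecreasing and satisfies $0\le\psi(s)\le mZs$. It measures the loss, beyond first order, from changing the spending rate by $s$.

\begin{lemma}\label{lem:regular}
For every $\bbP$ and $\Pi$, Lebesgue-almost every $b\in(0,1]^m$ is regular. At a regular budget, $\varphi(\lambda)\ge\|\lambda-\lambda^*\|_1^2/(4\kappa)$ on $\Lambda$. In particular, $\lambda^*$ is then unique.
\end{lemma}

\section{An online algorithm using re-pricing and recentered dual updates}\label{sec:alg}

In each round the algorithm posts a price $\lambda_t\in\Lambda$. A \emph{learner} responds with a policy $\pi_t\in\bar\Pi$ based on past data, and we play $w_t=\pi_t(x_t)$. We describe the learner first and the prices second.

\subsection{Policy updating and the localized SPO risk}

Our main examples are two learners that re-price $N$ past observations at the posted price $\lambda$.
\begin{itemize}
\item The \emph{ERM learner} maximizes $\sum_{s\le N}(r_s-V_s\lambda)^\top\pi(x_s)$ over $\pi\in\Pi$. Equivalently, it minimizes the empirical SPO loss.
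\item The \emph{plug-in learner} forms an estimate $\hat\mu_N=(\hat r,\hat V)$ of $\bar\mu(x)=(\bar r(x),\bar V(x)):=\E[(r,V)\mid x]$. It plays an extreme point of $\calS$ that maximizes $(\hat r(x)-\hat V(x)\lambda)^\top w$. In Example~\ref{ex:factor} we use $\hat\mu_N(x)=\frac1N\sum_{s\le N}\mu(x,\xi_s)$.
\end{itemize}
The analysis of \cite{LG22} charges the learner its excess SPO risk, which is $D(\lambda)-L(\pi,\lambda)$. We charge a smaller quantity.

\begin{definition}
The \emph{localized SPO risk} of $\pi$ at the price $\lambda$ is
\[
\varepsilon(\pi,\lambda):=\Big(\sup_{\pi'\in\Pi}\big\{L(\pi',\lambda)-L(\pi,\lambda)-\tfrac12\Delta(\pi')-\tfrac12\Delta(\pi)\big\}\Big)_+ .
\]
\end{definition}

The subtracted terms discount comparisons involving a policy that is poor at $\lambda^*$. For this reason, our explicit rates need a margin condition only at $\lambda^*$. Our $o(\sqrt T)$ result needs no margin condition and uses the following property of the learner instead.

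\begin{assumption}\label{as:rootn}
Given the first $N$ observations and a price $\lambda$, the learner maximizes $\hat L_N(\cdot,\lambda)$ over $\bar\Pi$, where $\hat L_N$ is affine in each argument. The error $\err_N:=\hat L_N-L$ has the following properties.
\begin{enumerate}
\item[(a)] The quantity $\delta_N:=\sup_{\bar\Pi\times\Lambda}|\err_N|$ satisfies $\E\delta_N^2\le C/N$.
\item[(b)] For each $\eta>0$ there is a deterministic finite partition of $\bar\Pi$ such that $\E\,\osc_N\le\eta/\sqrt N$ for all large $N$. Here $\osc_N$ is the supremum of $|\err_N(\pi,\lambda^*)-\err_N(\pi',\lambda^*)|$ over pairs $\pi,\pi'$ in a common cell.
\item[(c)] The learner reports a convex function $\hat D_N$ with $\E\sup_\Lambda|\hat D_N-D|\le CN^{-1/3}$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:rootn}
Assumption~\ref{as:rootn} holds in both of the following cases:
\begin{enumerate}
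\item[(i)] for the plug-in learner in every instance of Example~\ref{ex:factor};
\item[(ii)] for the ERM learner under full information, if the functions $r^\top\pi(x)$ and $(V^\top\pi(x))_i$, with $\pi\in\Pi$ and $i\le m$, form a $\bbP$-Donsker class.
\end{enumerate}
\end{proposition}

For every $\bbP$, case (ii) covers classes with finitely many decisions and finite Natarajan dimension. An example is the class of policies induced by linear cost predictors over a polytope \cite{EEGT19}.

\subsection{Dual variable updates with recentering}

We divide time into epochs $I_k=\{N_k+1,\dots,N_k+n_k\}$, $k=1,\dots,K$, where
\[
N_1=0,\qquad n_k=\min\{N_k+1,\ \lceil (T-N_k)/2\rceil\},\qquad N_{k+1}=N_k+n_k,\qquad N_{K+1}=T .
\]
The lengths first grow geometrically and then shrink geometrically. Each epoch is centered at the average price of the previous epoch and has a scale $\zeta_k>0$. It also inherits a budget surplus or deficit $q_k$, which it tries to work off evenly.

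\medskip\hrule\smallskip
\textbf{Algorithm 1.} Set $\bar\lambda_0=q_1=0\in\R^m$. For $k=1,\dots,K$, choose $\zeta_k>0$ and do the following.
\begin{enumerate}
\item For each $t\in I_k$:
\begin{enumerate}
\item Compute, coordinate by coordinate,
\[
\theta_t=\frac{t-N_k}{n_k}\,q_k+\sum_{s=N_k+1}^{t-1}g_s,\qquad
\lambda_t=\mathrm{proj}_{[0,Z]}\Big(\bar\lambda_{k-1}-\zeta_k\sinh\big(\theta_t/\sqrt{n_k}\big)\Big).
\]
\item If at least one unit of every resource remains, the round is \emph{active}. Obtain $\pi_t$ from the learner at price $\lambda_t$, play $w_t=\pi_t(x_t)$, and set $g_t=b-v_t$. Otherwise, play $w_t=0$ and set $g_t=0$.
\end{enumerate}
\item Set $\bar\lambda_k=\frac1{n_k}\sum_{t\in I_k}\lambda_t$ and $Q_k=q_k+\sum_{t\in I_k}g_t$.
\item For each $i$, set $q_{k+1,i}=\min\{Q_{k,i},0\}$ if $\bar\lambda_{k,i}\le\zeta_k$, and $q_{k+1,i}=Q_{k,i}$ otherwise.
\end{enumerate}
\hrule\medskip

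The algorithm never exceeds the budget. Its active rounds form an initial segment $\{1,\dots,\tau\}$. Step 3 discards the surplus of any resource whose price is nearly zero. In epoch $k\ge2$, the ERM and plug-in learners use the first $N_k$ observations. In round one they return the zero policy.

The $\sinh$ map comes from the hyperbolic entropy of \cite{GHS20}. Recentering at an average iterate is used for strongly convex problems in \cite{HK14,CO18}. Budget targets are revised at geometric times in \cite{MCTX22}, and \cite{Lyu26} uses step sizes tied to $\min\{t,T-t\}$. The property we need from the combination is the following deterministic bound, in which the comparator $u$ and the center $z$ are unrelated. Let $H(y):=y(4+\asinh y)$.

\begin{lemma}\label{lem:dual}
Fix $z\in\Lambda$. Put $a_k:=\frac1{n_k}\sum_{t\in I_k}\|\lambda_t-z\|_1$, $a_0=a_{K+1}:=mZ$, and $\bar a_k:=a_{k-1}+a_k+a_{k+1}$. For any $g_1,\dots,g_T\in[-1,1]^m$, any positive scales, and any $u\in\Lambda$,
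\[
\sum_{t=1}^T(\lambda_t-u)^\top g_t\ \le\ \calB(z):=\sum_{k=1}^K\sqrt{n_k}\,\zeta_k\big(3m+H(\bar a_k/\zeta_k)\big).
\]
\end{lemma}

\section{Regret bounds and analysis}\label{sec:regret}

\paragraph{Arbitrary learners.} Our first theorem separates the cost of learning from the cost of controlling the budget. The algorithm needs no knowledge of $\psi$ or $\kappa$.

\begin{theorem}\label{thm:add}
Run Algorithm 1 with any learner and $\zeta_k=n_k^{-1/2}$. Let $s_n:=72\big(4+\asinh(mZ\sqrt n)\big)/\sqrt n$. Then
\[
\Reg_T\ \le\ 2\,\E\sum_{t\le\tau}\varepsilon(\pi_t,\lambda_t)+6\sum_{n=1}^T\psi(s_n)+C\log T,
\]
where $C$ depends only on $m$ and $b$. If $b$ is regular, then, with $C$ depending also on $\kappa$,
\[
\Reg_T\ \le\ 2\,\E\sum_{t\le\tau}\varepsilon(\pi_t,\lambda_t)+C\log T .
\]
\end{theorem}

\paragraph{Arbitrary distributions.} Distinct policies may tie at $\lambda^*$, and this can happen on an open set of budgets. It happens, for instance, when the optimal policy is a proper mixture. The localized risk can then be of order $N^{-1/2}$, so a separate argument is needed. For $A\subseteq\Lambda$, let $\mathrm{wid}(A):=\sum_i\sup_{\lambda,\lambda'\in A}(\lambda_i-\lambda_i')$. We take $\zeta_1=1$ and, for $k\ge2$,
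\begin{equation}\label{eq:scale}
\zeta_k:=n_k^{-1/8}+\mathrm{wid}(\hat\Lambda_k),\qquad
\hat\Lambda_k:=\Big\{\lambda\in\Lambda:\hat D_{N_k}(\lambda)\le\inf_\Lambda\hat D_{N_k}+2N_k^{-1/4}\Big\}.
\end{equation}
These scales are computed from the data by convex optimization.

\begin{theorem}\label{thm:little}
Under Assumption~\ref{as:rootn}, Algorithm 1 with the scales \eqref{eq:scale} has $\Reg_T=O(\sqrt T)$. If $D$ has a unique minimizer over $\lambda\ge0$, and in particular at almost every budget, then
\[
\Reg_T=o(\sqrt T).
\]
\end{theorem}

\paragraph{A lower bound.} When consumption is noisy, every algorithm pays for the control modulus.

\begin{assumption}\label{as:noise}
We have $\OPT>0$, and there is $\sigma>0$ such that $\mathrm{Cov}(V^\top\pi(x))\succeq\sigma^2I$ for all $\pi\in\bar\Pi$ with $\rew(\pi)\ge\OPT/4$.
\end{assumption}

For example, suppose that $\OPT>0$ and that, given $x$, the entries of $V$ have covariance at least $\sigma_0^2I$. Then $\mathrm{Cov}(V^\top\pi(x))\succeq\sigma_0^2\,\E\|\pi(x)\|_2^2\,I$. Since $\rew(\pi)^2\le C\,\E\|\pi(x)\|_2^2$, the assumption holds.

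\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:noise}, there is $c_0>0$ with the following property. Every algorithm that respects the budget and plays policies $\pi_t\in\bar\Pi$ chosen from the past has $\Reg_T\ge T\psi(c_0/\sqrt T)$, even if it knows $\bbP$.
\end{theorem}

If $\Pi$ contains all policies, the theorem covers every non-anticipating algorithm. When $\psi(s)$ is of order $s^q$ near zero, with $1\le q<2$, the lower bound is of order $T^{1-q/2}$. This matches the control term of Theorem~\ref{thm:add} up to logarithms. A second minimizer $\lambda'$ of $D$ gives $\psi(s)\ge s\|\lambda'-\lambda^*\|_1$, so Theorems~\ref{thm:little} and~\ref{thm:lower} yield a dichotomy.

\begin{corollary}\label{cor:dich}
Under Assumptions~\ref{as:rootn} and~\ref{as:noise}, the best regret among these algorithms is $o(\sqrt T)$ if the optimal price is unique, and $\Theta(\sqrt T)$ otherwise.
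\end{corollary}

The proofs are in Appendix~\ref{app:main}, and we outline them here. A round played at price $\lambda_t$ earns a Lagrangian surplus of about $\varphi(\lambda_t)$. Lemma~\ref{lem:dual} charges that round about $s_n\|\lambda_t-\lambda^*\|_1$, where $n$ is its distance to the nearer end of the horizon. The difference is at most $\psi(s_n)$, which leads to Theorem~\ref{thm:add}. In Theorem~\ref{thm:little}, the policies $\pi_t$ need not converge or be nearly feasible. We show that their \emph{average} over a long epoch is nearly optimal and nearly feasible. The estimation error is affine in the policy, so it cancels to first order against the error of a nearby, almost optimal mixture.

\section{Rates for specific prediction models}\label{sec:rates}

Throughout this section, Algorithm 1 uses $\zeta_k=n_k^{-1/2}$. The proofs are in Appendix~\ref{app:rates}.

\paragraph{Well-specified models.} Let $\calS$ be a polytope and let $\Pi$ contain all policies. Put $c_\lambda(x):=\bar r(x)-\bar V(x)\lambda$, and let $w^*(x)$ be a vertex that maximizes $c_{\lambda^*}(x)^\top w$. Call $(\bar r(x)^\top w,\bar V(x)^\top w)$ the \emph{mean outcome} of $w$ at $x$. Let $\gamma(x)$ be the minimum of $c_{\lambda^*}(x)^\top(w^*(x)-w)$ over vertices $w$ whose mean outcome differs from that of $w^*(x)$. If there is no such vertex, let $\gamma(x)=\infty$.

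\begin{assumption}\label{as:margin}
There are $A,\alpha>0$ such that $\bbP(\gamma(x)\le y)\le Ay^\alpha$ for all $y>0$.
\end{assumption}

This is a margin condition in the sense of \cite{AT07,HKM22}, imposed at one price. If $\calS=[0,1]$ and each $c_\lambda(x)$ has a bounded density, it holds with $\alpha=1$ at every budget.

\begin{corollary}\label{cor:plug}
Suppose that $b$ is regular and that Assumption~\ref{as:margin} holds.
\begin{enumerate}
\item[(a)] In Example~\ref{ex:factor}, the plug-in learner gives $\Reg_T=O(T^{(1-\alpha)/2}+\log T)$.
\item[(b)] Suppose that information is full, that the entries of $(r,V)$ lie in $[0,1]$, and that the entries of $\bar\mu$ are $\beta$-H\"older. Suppose also that $x$ satisfies the strong density assumption of \cite{AT07}: its support is compact and regular, and its density is bounded above and away from zero there. Then a local polynomial plug-in learner gives
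\[
\Reg_T=O\Big(T^{1-\frac{\beta(1+\alpha)}{2\beta+p}}+\log T\Big).
\]
If $\alpha\beta\le p$, this rate is minimax optimal. That is, on a family of such instances with common constants, every algorithm has worst-case regret of at least this order.
\end{enumerate}
\end{corollary}

\begin{remark}[A large margin makes a binding budget costly]\label{rem:margin}
If Assumption~\ref{as:margin} holds and $\lambda^*\ne0$, then $\psi(s)=\Omega(s^{1+1/\alpha})$ as $s\to0$. A regular budget with a nonzero price therefore has $\alpha\le1$. If $\alpha>1$ and Assumption~\ref{as:noise} holds, then Theorem~\ref{thm:lower} gives $\Reg_T=\Omega(T^{(\alpha-1)/(2\alpha)})$ for every algorithm.
\end{remark}

\paragraph{Bandit feedback.} The dual update uses only $v_t$, so optimistic learners are covered too.

\begin{corollary}\label{cor:bandit}
Suppose that $b$ is regular and that Assumption~\ref{as:margin} holds. Before round $t$, let the learner form estimates $\hat c_t(x,w,\lambda)$ and widths $\omega_t(x,w)\ge0$. Let it play a vertex that maximizes $\hat c_t(x_t,w,\lambda_t)+\omega_t(x_t,w)$. Suppose that, with probability at least $1-1/T$,
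\[
|\hat c_t(x,w,\lambda)-c_\lambda(x)^\top w|\le\omega_t(x,w)\quad\text{for all $t$, $x$, vertices $w$ and $\lambda\in\Lambda$,}
\]
and that $\E\sum_{t\le\tau}\omega_t(x_t,w_t)^2\le W$. Then $\Reg_T=O\big(W^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}}+\log T\big)$.
\end{corollary}

If the mean outcomes are linear in known bounded features, the ridge confidence ellipsoids of \cite{APS11} meet these conditions with $W=O(\log^2T)$. The regret is then $\widetilde O(T^{1/(2+\alpha)})$, with no covariate diversity condition.

\paragraph{Misspecified models.} We now return to a general class $\Pi$ and assume nothing about $\bar\mu$.

\begin{corollary}\label{cor:erm}
Suppose that $b$ is regular, that information is full, and that $\Pi$ has at most $(3N)^h$ restrictions to any $N$ contexts, where $h\ge1$. Suppose also that, for some $\pi^*\in\Pi$ and $A,\alpha>0$,
\[
\bbP(\pi(x)\ne\pi^*(x))\le A\,\Delta(\pi)^{\alpha/(1+\alpha)}\quad\text{for all }\pi\in\Pi .
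\]
Then the ERM learner gives $\Reg_T=O\big((h\log T)^{\frac{1+\alpha}{2+\alpha}}\,T^{\frac1{2+\alpha}}\big)$.
\end{corollary}

\section{Conclusions and further directions}

Re-pricing the history, combined with a recentered dual update, removes the $\sqrt T$ term from general regret bounds for contextual decision-making with knapsacks. For root-$N$ learners and noisy consumption, uniqueness of the optimal price determines exactly when $o(\sqrt T)$ regret is possible. Three questions remain. Theorem~\ref{thm:little} allows ties but gives no rate, and a quantitative version would be valuable. We have not optimized the dependence on $m$ and $b$. Finally, our benchmark is the fluid value, and at degenerate budgets the regret against the optimal dynamic policy may be smaller.

\appendix

\section{Proofs in Sections~\ref{sec:model}--\ref{sec:regret}}\label{app:main}

Let $\mathcal F_{t-1}$ contain everything known before $x_t$ arrives, including the internal randomness of the algorithm. Then $\lambda_t$, $\pi_t$ and the event $\{t\le\tau\}$ are $\mathcal F_{t-1}$-measurable. Put $\nu_t:=\min\{t,T+1-t\}$, and note that $\nu_t$ takes each value at most twice. On $[0,\infty)$, the function $H$ is increasing and convex with $H(0)=0$, and hence superadditive. It also satisfies $H(ay)\le a^2H(y)$ for $a\ge1$.

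\subsection{Useful lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For $\lambda\ge0$ and $b+z>0$, weak duality gives
\begin{equation}\label{eq:weak}
\OPT(b+z)\le D(\lambda)+\lambda^\top z .
\end{equation}
In particular, $\lambda^*$ is a supergradient of the concave function $\OPT(\cdot)$ at $b$. By Alexandrov's theorem, a finite concave function on an open convex set has a second-order expansion at almost every point. At such a point $b$,
\[
\OPT(b)+z^\top\lambda^*-\OPT(b+z)=O(\|z\|_\infty^2).
\]
By \eqref{eq:weak}, the left side is at least $(\lambda^*-\lambda)^\top z-\varphi(\lambda)$. Taking $z=s\,\mathrm{sign}(\lambda^*-\lambda)$ gives $\psi(s)=O(s^2)$ for small $s$. The bound $\psi(s)\le mZs$ covers the remaining $s$. For the second claim, use $\varphi(\lambda)\ge s\|\lambda-\lambda^*\|_1-\kappa s^2$ with $s=\|\lambda-\lambda^*\|_1/(2\kappa)$.
\end{proof}

\begin{lemma}\label{lem:epochs}
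For $t\in I_k$ we have $n_k\le\nu_t\le2n_k$. Consequently, $n_1=n_K=1$, adjacent lengths differ by a factor of at most $3$, $K=O(\log T)$, and $\sum_{k:n_k\le M}\sqrt{n_k}\le8\sqrt M$ for every $M\ge1$. For $k\ge2$ and $t\in I_k$ we also have $n_k\le2N_k$ and $t\le3N_k$.
\end{lemma}

\begin{proof}
For $t\in I_k$, we have $N_k+1\le t\le2N_k+1$ and $\lceil(T-N_k)/2\rceil\le T+1-t\le T-N_k$. These give the first and last claims. Next, $\nu_1=\nu_T=1$, and $|\nu_{t+1}-\nu_t|\le1$ implies $n_{k\pm1}\le2n_k+1$. Finally, $K\le\sum_t2/\nu_t$ and $\sum_{k:n_k\le M}\sqrt{n_k}\le\sum_{t:\nu_t\le2M}\sqrt{2/\nu_t}\le8\sqrt M$.
\end{proof}

The next lemma treats one epoch and one coordinate. We omit the coordinate index.

\begin{lemma}\label{lem:one}
For every $u\in[0,Z]$,
\[
\sum_{t\in I_k}\lambda_tg_t+\bar\lambda_kq_k\ \le\ uQ_k+\sqrt{n_k}\left(2\zeta_k+|u-\bar\lambda_{k-1}|\asinh\frac{|u-\bar\lambda_{k-1}|}{\zeta_k}+\frac2{n_k}\sum_{t\in I_k}|\lambda_t-\bar\lambda_{k-1}|\right).
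\]
\end{lemma}

\begin{proof}
Write $n=n_k$, $\zeta=\zeta_k$ and $c=\bar\lambda_{k-1}$. Define
\[
R(\lambda):=\sqrt n\int_0^{\lambda-c}\asinh(y/\zeta)\,dy\ge0,\qquad
\Phi(\theta):=\min_{\lambda\in[0,Z]}\{\theta\lambda+R(\lambda)\}.
\]
The minimizer is $\lambda(\theta)=\mathrm{proj}_{[0,Z]}(c-\zeta\sinh(\theta/\sqrt n))$, so $\lambda_t=\lambda(\theta_t)$. We have $\Phi(0)=0$ and
\begin{equation}\label{eq:phi}
\Phi(\theta')-\Phi(\theta)\ge\lambda(\theta')(\theta'-\theta)\quad\text{for all }\theta,\theta'.
\end{equation}
Since $\cosh\le1+|\sinh|$, we have $|\lambda'(\theta)|\le(\zeta+|\lambda(\theta)-c|)/\sqrt n$ for almost every $\theta$. Gr\"onwall's inequality, $|g_t|\le1$ and $\exp(1/\sqrt n)-1\le2/\sqrt n$ now give
\[
|\lambda(\theta_t+g_t)-\lambda_t|\le\frac2{\sqrt n}\big(\zeta+|\lambda_t-c|\big).
\]
Move from $0$ to $Q_k$ by the steps $\theta_t-q_k/n\to\theta_t\to\theta_t+g_t$ for $t\in I_k$. Applying \eqref{eq:phi} to each step yields
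\[
\Phi(Q_k)\ge\sum_{t\in I_k}\lambda_t\Big(\frac{q_k}n+g_t\Big)-\frac2{\sqrt n}\sum_{t\in I_k}\big(\zeta+|\lambda_t-c|\big).
\]
To finish, use $\Phi(Q_k)\le uQ_k+R(u)$ and $R(u)\le\sqrt n\,|u-c|\asinh(|u-c|/\zeta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
First let $m=1$. We apply Lemma~\ref{lem:one} with a different comparator $u_k$ in each epoch. Let $u_K=u$. For $k<K$, let $u_k=\bar\lambda_{k+1}$, the average price of the \emph{next} epoch, if $q_{k+1}=Q_k$. Otherwise $q_{k+1}=0$ and $\bar\lambda_k\le\zeta_k$, and we let $u_k=0$. In both cases
\[
u_kQ_k=\bar\lambda_{k+1}q_{k+1},
\]
which cancels the corresponding term on the left side for epoch $k+1$. Since $q_1=0$, the only such term that remains after summation is $uQ_K$. Step 3 of the algorithm can only decrease the carried amount, so $uQ_K\le u\sum_tg_t$.

It remains to bound the error terms. We have $|\bar\lambda_j-z|\le a_j$ for $0\le j\le K$, and $|u-z|\le a_{K+1}$. Hence, in every case,
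\[
|u_k-\bar\lambda_{k-1}|\le\bar a_k+\zeta_k,\qquad \frac1{n_k}\sum_{t\in I_k}|\lambda_t-\bar\lambda_{k-1}|\le\bar a_k .
\]
Put $y=\bar a_k/\zeta_k$. Since $\asinh(y+1)\le\asinh y+1$ and $\asinh y\le y$, the error term of epoch $k$ is at most
\[
\sqrt{n_k}\,\zeta_k\big(2+(y+1)\asinh(y+1)+2y\big)\le\sqrt{n_k}\,\zeta_k\big(3+H(y)\big).
\]
For general $m$, add these bounds over the coordinates and use the superadditivity of $H$.
\end{proof}

From now on we take $z=\lambda^*$ in Lemma~\ref{lem:dual} and write $\calB=\calB(\lambda^*)$.

\begin{lemma}\label{lem:basic}
For any learner and any scales,
\[
\E\sum_{t\le\tau}\Delta(\pi_t)\ \le\ \Reg_T\ \le\ \E\Big[\sum_{t\le\tau}\big(\OPT-L(\pi_t,\lambda_t)\big)+\calB-(T-\tau)\Big]+Z .
\]
\end{lemma}

\begin{proof}
If $u_t\in\Lambda$ is $\mathcal F_{t-1}$-measurable, then $\E[r_t^\top w_t+u_t^\top g_t\mid\mathcal F_{t-1}]=\one\{t\le\tau\}L(\pi_t,u_t)$. Therefore
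\begin{equation}\label{eq:identity}
\Reg_T=\E\Big[(T-\tau)\OPT+\sum_{t\le\tau}\big(\OPT-L(\pi_t,u_t)\big)+\sum_{t\le T}u_t^\top g_t\Big].
\end{equation}
Take $u_t=\lambda^*$. Feasibility gives $\sum_tg_t\ge-(T-\tau)b$. Together with $b^\top\lambda^*\le\OPT$, this proves the first inequality.

Now take $u_t=\lambda_t$. If $\tau<T$, some resource $i$ has less than one unit left, so $\sum_tg_{t,i}<1-(T-\tau)b_i$. Apply Lemma~\ref{lem:dual} with $u=Ze_i$ in this case, and with $u=0$ if $\tau=T$. Either way, $\sum_t\lambda_t^\top g_t\le\calB+Z-2(T-\tau)$. Substituting into \eqref{eq:identity} and using $\OPT\le1$ proves the second inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:add}}

Here $\calB=3mK+\sum_kH(\sqrt{n_k}\,\bar a_k)$. Set $n_0=n_{K+1}=1$. Convexity of $H$ and Lemma~\ref{lem:epochs} give
\[
H(\sqrt{n_k}\,\bar a_k)\le\frac13\sum_{j=k-1}^{k+1}H(6\sqrt{n_j}\,a_j)\le12\sum_{j=k-1}^{k+1}H(\sqrt{n_j}\,a_j).
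\]
Let $\rho_t:=\|\lambda_t-\lambda^*\|_1\le mZ$. For $1\le j\le K$, Jensen's inequality and Lemma~\ref{lem:epochs} give $H(\sqrt{n_j}\,a_j)\le\sum_{t\in I_j}\frac2{\nu_t}H(\sqrt{\nu_t}\,\rho_t)$. Hence
\begin{equation}\label{eq:B}
\calB\le C\log T+\sum_{t=1}^TF_t,\qquad\text{where}\quad F_t:=\frac{72}{\nu_t}H(\sqrt{\nu_t}\,\rho_t)\le s_{\nu_t}\rho_t .
\end{equation}

Let $\lambda_t':=(2\lambda_t+\lambda^*)/3\in\Lambda$. Since $L$ is affine in the price,
\[
\sup_{\pi'\in\Pi}\big\{L(\pi',\lambda_t)-\tfrac12\Delta(\pi')\big\}=\tfrac32D(\lambda_t')-\tfrac12\OPT=\OPT+\tfrac32\varphi(\lambda_t').
\]
By the definition of the localized risk, every active round therefore satisfies
\[
\OPT-L(\pi_t,\lambda_t)\le\varepsilon(\pi_t,\lambda_t)+\tfrac12\Delta(\pi_t)-\tfrac32\varphi(\lambda_t').
\]
Insert this bound and \eqref{eq:B} into the second inequality of Lemma~\ref{lem:basic}. By the first inequality of that lemma, the terms $\frac12\Delta(\pi_t)$ contribute at most $\frac12\Reg_T$. We obtain
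\[
\tfrac12\Reg_T\le\E\sum_{t\le\tau}\varepsilon(\pi_t,\lambda_t)+\E\sum_{t\le\tau}\big(F_t-\tfrac32\varphi(\lambda_t')\big)+\E\sum_{t>\tau}(F_t-1)+C\log T .
\]
The third sum is at most $2\sum_{n\ge1}(mZs_n-1)_+$, which is a finite constant because $s_n\to0$. Since $\rho_t=\frac32\|\lambda_t'-\lambda^*\|_1$, each term of the second sum is at most $\frac32\psi(s_{\nu_t})$. This proves the first bound.

If $b$ is regular, Lemma~\ref{lem:regular} gives $\frac32\varphi(\lambda_t')\ge\rho_t^2/(6\kappa)$. Thus
\[
F_t-\tfrac32\varphi(\lambda_t')\le\frac1{\nu_t}\sup_{y\ge0}\Big\{72H(y)-\frac{y^2}{6\kappa}\Big\}\le\frac C{\nu_t}.
\]
Summing over $t$ proves the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:little}}

Constants may depend on the instance, and $T$ is taken sufficiently large. The first epoch consists of one round and contributes $O(1)$ to every sum below.

\paragraph{Step 1: a crude bound.} We have $T^{-1/8}\le\zeta_k\le1+mZ$ and $\bar a_k\le3mZ$. Hence, on every sample path,
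\begin{equation}\label{eq:crudeB}
\text{the $k$-th summand of $\calB$ is at most } C\sqrt{n_k}\log T .
\end{equation}
Let $t\in I_k$ be active, with $k\ge2$. Since $\pi_t$ maximizes $\hat L_{N_k}(\cdot,\lambda_t)$,
\begin{equation}\label{eq:risk}
\OPT-L(\pi_t,\lambda_t)\le2\delta_{N_k}-\varphi(\lambda_t),\qquad\text{and moreover}\quad \E(n_k\delta_{N_k})^2\le Cn_k .
\end{equation}
Lemmas~\ref{lem:epochs} and~\ref{lem:basic} now give
\begin{equation}\label{eq:crude}
\E\Big[\sum_{t\le\tau}\big(\Delta(\pi_t)+\varphi(\lambda_t)\big)+T-\tau\Big]\le C\sqrt T\log T .
\end{equation}

\paragraph{Step 2: the dual regret.} Call round $t$ \emph{bad} if $t>\tau$ or $\varphi(\lambda_t)>T^{-1/4}$. Call epoch $k$ \emph{long} if $n_k\ge T_0:=T/\log^3T$. Let $\calE$ be the event that there are at most $T^{4/5}$ bad rounds and that $\sup_\Lambda|\hat D_{N_k}-D|\le\frac12N_k^{-1/4}$ for every long $k$. By Markov's inequality, \eqref{eq:crude} and Assumption~\ref{as:rootn}(c),
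\[
\bbP(\calE^c)\le CT^{-1/20}\log T+CKT_0^{-1/12}=o(1/\log T).
\]
On $\calE$, every long epoch satisfies
\[
\{\lambda\in\Lambda:\varphi(\lambda)\le N_k^{-1/4}\}\subseteq\hat\Lambda_k\subseteq\{\lambda\in\Lambda:\varphi(\lambda)\le3N_k^{-1/4}\}.
\]
Since $N_k\le T$, the set $\hat\Lambda_k$ contains $\lambda^*$ and the price of every round that is not bad. So, on $\calE$, for long $k$ and $|j-k|\le1$,
\begin{equation}\label{eq:cover}
a_j\le\mathrm{wid}(\hat\Lambda_k)+\frac{3mZT^{4/5}}{T_0}\le\zeta_k\le\bar\zeta_T:=T_0^{-1/8}+\mathrm{wid}\big\{\lambda\in\Lambda:\varphi(\lambda)\le3(T_0/2)^{-1/4}\big\}.
\end{equation}
On $\calE$, the long epochs thus have $\bar a_k/\zeta_k\le3$, and they contribute at most $C\bar\zeta_T\sqrt T$ to $\calB$. By \eqref{eq:crudeB} and Lemma~\ref{lem:epochs}, the other epochs contribute at most $C\sqrt{T_0}\log T=o(\sqrt T)$. The event $\calE^c$ contributes $o(\sqrt T)$ in expectation. Hence
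\begin{equation}\label{eq:EB}
\E\calB\le C\bar\zeta_T\sqrt T+o(\sqrt T).
\end{equation}
Since $\bar\zeta_T$ is bounded, Lemma~\ref{lem:basic} and \eqref{eq:risk} give $\Reg_T=O(\sqrt T)$.

From now on, suppose that $\lambda^*$ is unique. By continuity of $\varphi$ and compactness of $\Lambda$, we then have $\bar\zeta_T\to0$.

\paragraph{Step 3: epoch averages are nearly optimal.} Fix $\eta\in(0,1)$, and call epoch $k$ \emph{large} if $n_k\ge\eta T$. There are at most $1/\eta$ large epochs. If $k$ is large, then both $k-1$ and $k$ are long. On $\calE$, all rounds of a large epoch are active, because $T+1-t\ge n_k\ge\eta T$ for $t\in I_k$ while $T-\tau\le T^{4/5}$. Define $\bar\pi_k:=\frac1{n_k}\sum_{t\in I_k}\pi_t\in\bar\Pi$ on this event, and let
\[
\Gamma(\pi):=\OPT-\min_{u\in\Lambda}L(\pi,u)=\Delta(\pi)+\max_{u\in\Lambda}(\lambda^*-u)^\top(b-\con(\pi))\ \ge0 .
\]
We claim that $\max_{k\text{ large}}\Gamma(\bar\pi_k)\to0$ in probability.

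Work on $\calE$, and let $k$ be large and $j\in\{k-1,k\}$. In coordinate $i$, the left side of Lemma~\ref{lem:one} for epoch $j$ equals
\[
\sum_{t\in I_j}\lambda_{t,i}\Big(g_{t,i}+\frac{q_{j,i}}{n_j}\Big)\ \ge\ \lambda_i^*Q_{j,i}-a_j(n_j+|q_{j,i}|)\ \ge\ \lambda_i^*Q_{j,i}-\bar\zeta_TT .
\]
Here we used $|q_{j,i}|\le N_j$ and \eqref{eq:cover}. The error term in that lemma is at most $C\sqrt T\log T$. Therefore
\begin{equation}\label{eq:Q}
(\lambda_i^*-u)\,Q_{j,i}\le\bar\zeta_TT+C\sqrt T\log T=o(T)\quad\text{for all }u\in[0,Z].
\end{equation}
Taking $u=Z$ gives $Q_{j,i}\ge-o(T)$. There are now two cases.
\begin{itemize}
\item If $\lambda_i^*>0$, taking $u=0$ gives $Q_{j,i}\le o(T)$. So $|q_{k,i}|\le|Q_{k-1,i}|=o(T)$.
\item If $\lambda_i^*=0$, then $\bar\lambda_{k-1,i}\le a_{k-1}\le\zeta_{k-1}$ by \eqref{eq:cover}. The surplus is therefore discarded, and $q_{k,i}=\min\{Q_{k-1,i},0\}=o(T)$.
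\end{itemize}
Thus $\|q_k\|_\infty=o(T)$. Since $\sum_{t\in I_k}g_t=Q_k-q_k$, inequality \eqref{eq:Q} with $j=k$ gives
\[
\max_{u\in\Lambda}\,(\lambda^*-u)^\top\sum_{t\in I_k}g_t=o(T).
\]
The martingale sum $\sum_{t\in I_k}\one\{t\le\tau\}(g_t-b+\con(\pi_t))$ has second moment at most $mT$. So the second term of $\Gamma(\bar\pi_k)$ tends to zero in probability. The first term is at most $(\eta T)^{-1}\sum_{t\le\tau}\Delta(\pi_t)$, which tends to zero in probability by \eqref{eq:crude}. This proves the claim.

\paragraph{Step 4: cancellation of the estimation error.} Take the partition from Assumption~\ref{as:rootn}(b) for this $\eta$. Call a cell \emph{good} if the infimum of $\Gamma$ over it is zero. The partition is finite and does not depend on $T$. By Step 3, there is therefore an event $\calE'\subseteq\calE$ with $\bbP(\calE')\to1$ on which $\bar\pi_k$ lies in a good cell for every large $k$.

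On $\calE'$, fix a large $k$, write $N=N_k$, and choose $\pi^\circ$ in the cell of $\bar\pi_k$ with $\Gamma(\pi^\circ)\le1/T$. The function $\err_N(\pi,\cdot)$ is affine and bounded by $\delta_N$ on $\Lambda$, so each of its slopes is at most $2\delta_N/Z\le\delta_N$ in absolute value. For $t\in I_k$, we have $L(\pi^\circ,\lambda_t)\ge\OPT-1/T$ and $\hat L_N(\pi_t,\lambda_t)\ge\hat L_N(\pi^\circ,\lambda_t)$. Hence
\begin{align*}
\OPT-L(\pi_t,\lambda_t)&\le\tfrac1T+\err_N(\pi_t,\lambda_t)-\err_N(\pi^\circ,\lambda_t)\\
&\le\tfrac1T+\err_N(\pi_t,\lambda^*)-\err_N(\pi^\circ,\lambda^*)+2\delta_N\|\lambda_t-\lambda^*\|_1 .
\end{align*}
Sum over $t\in I_k$. Since $\err_N(\cdot,\lambda^*)$ is affine, the policies $\pi_t$ can be replaced by their average $\bar\pi_k$, which lies in the same cell as $\pi^\circ$. With \eqref{eq:cover}, this gives
\[
\sum_{t\in I_k}\big(\OPT-L(\pi_t,\lambda_t)\big)\le1+n_k\,\osc_{N_k}+2\bar\zeta_T\,n_k\delta_{N_k}\quad\text{on }\calE'.
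\]
Summed over the large epochs, the right side has expectation at most $C\eta\sqrt T+o(\sqrt T)$.

Off $\calE'$, the large epochs contribute at most $C\sqrt T\,(1-\bbP(\calE'))^{1/2}=o(\sqrt T)$, by \eqref{eq:risk} and the Cauchy--Schwarz inequality. The epochs that are not large contribute at most $C\sqrt{\eta T}$, by \eqref{eq:risk} and Lemma~\ref{lem:epochs}. Combining these bounds with \eqref{eq:EB} in Lemma~\ref{lem:basic} yields
\[
\limsup_{T\to\infty}\Reg_T/\sqrt T\le C\sqrt\eta,
\]
where $C$ does not depend on $\eta$. Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

As in the degenerate examples of \cite{AG19,Chen24}, the loss comes from fluctuations in consumption. If $\Reg_T>T\,\OPT/2$, the claim holds for any $c_0\le\OPT/(2mZ)$, because $\psi(s)\le mZs$. So assume that $\Reg_T\le T\,\OPT/2$. Since rewards are at most one, the expected number of rounds with $\rew(\pi_t)\ge\OPT/4$ is then at least $T\,\OPT/4$.

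Let $M:=\sum_t(v_t-\con(\pi_t))$, which is a sum of martingale differences. Feasibility gives $\sum_t(b-\con(\pi_t))\ge M$. Hence, for every $\lambda\in\Lambda$ and on every sample path,
\[
\sum_t\rew(\pi_t)\le T\,\OPT+T\varphi(\lambda)-\lambda^\top M .
\]
Fix $\lambda\ne\lambda^*$, and put $y=\lambda-\lambda^*$ and $X=y^\top M$. Applying the inequality at both $\lambda^*$ and $\lambda$ gives
\[
T\,\OPT-\sum_t\rew(\pi_t)-M^\top\lambda^*\ \ge\ \max\{0,X-T\varphi(\lambda)\}\ \ge\ X_+-T\varphi(\lambda).
\]
Since $\E M=0$, it follows that $\Reg_T\ge0$ and $\Reg_T\ge\frac12\E|X|-T\varphi(\lambda)$.

By Assumption~\ref{as:noise}, $\E X^2\ge\sigma^2\|y\|_1^2\,T\,\OPT/(4m)$. The increments of $X$ are bounded by $\|y\|_1$, so Azuma's inequality gives $\E X^4\le16T^2\|y\|_1^4$. By H\"older's inequality,
\[
\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge2c_0\sqrt T\,\|y\|_1
\]
for some $c_0>0$ that depends only on $\sigma$, $m$ and $\OPT$. Maximizing over $\lambda$ completes the proof. \qed

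\subsection{Sufficient conditions for Assumption~\ref{as:rootn}}

\begin{proof}[Proof of Proposition~\ref{prop:rootn}]
(i) Let $\hat L_N(\pi,\lambda):=\lambda^\top b+\E_x[(\hat r(x)-\hat V(x)\lambda)^\top\pi(x)]$. The plug-in learner maximizes this function pointwise in $x$, without knowing the law of $x$. The difference $\hat\mu_N-\bar\mu$ is an average of $N$ i.i.d.\ centered bounded elements of a separable Hilbert space $L^2(\bbP_x)$. Its squared norm therefore has mean $O(1/N)$, which gives (a).

For (b), write $\err_N(\pi,\lambda^*)=\langle\bar Y,\pi\rangle$, where $\bar Y$ is the average of i.i.d.\ centered bounded elements $Y_1,\dots,Y_N$ of $L^2(\bbP_x;\R^d)$. Given $\eta'>0$, choose a finite-rank orthogonal projection $P$ with $\E\|Y_1-PY_1\|^2\le\eta'^2$. The set of policies is bounded, so it has a finite partition on whose cells $P\pi$ varies by at most $\eta'$. Then
\[
\osc_N\le\eta'\|\bar Y\|+\mathrm{diam}(\calS)\,\|\bar Y-P\bar Y\|,
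\]
and the right side has mean at most $C\eta'/\sqrt N$.

For (c), let $\hat D_N(\lambda):=\lambda^\top b+\frac1N\sum_{s\le N}\max_{w\in\calS}(\hat r(x_s)-\hat V(x_s)\lambda)^\top w$. Replacing $\hat\mu_N$ by $\bar\mu$ changes this function by at most $\frac CN\sum_s\|\hat\mu_N(x_s)-\bar\mu(x_s)\|$. That quantity has mean $O(N^{-1/2})$, because the contexts are independent of the factors. After the replacement, we have an average of i.i.d.\ bounded Lipschitz functions of $\lambda$ with mean $D$. Hoeffding's inequality on a grid of mesh $1/N$ bounds its expected uniform error by $O(\sqrt{\log(2N)/N})$.

(ii) We use two facts about uniformly bounded Donsker classes \cite[Theorem 2.10.3 and Corollary 2.3.12]{VW96}.
\begin{itemize}
\item The symmetric convex hull of such a class is Donsker.
\item Such a class is totally bounded in the semimetric $\mathrm{sd}(f-f')$, and
\[
\lim_{y\downarrow0}\limsup_{N\to\infty}\sqrt N\,\E\sup_{\mathrm{sd}(f-f')\le y}|(\bbP_N-\bbP)(f-f')|=0 .
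\]
\end{itemize}
Let $\hat L_N(\pi,\lambda):=\lambda^\top b+\bbP_N[(r-V\lambda)^\top\pi(x)]$. By the first fact, the functions $(r-V\lambda)^\top\pi(x)$, with $\pi\in\bar\Pi$ and $\lambda\in\Lambda$, form a uniformly bounded Donsker class. Partitioning it into finitely many sets of small diameter gives (b), by the second fact. Choosing one representative from each set also gives $\E\delta_N=O(N^{-1/2})$. Changing one observation changes $\delta_N$ by $O(1/N)$, so the Efron--Stein inequality gives $\mathrm{Var}(\delta_N)=O(1/N)$. This proves (a). Finally, $\hat D_N:=\max_\pi\hat L_N(\pi,\cdot)$ is convex and within $\delta_N$ of $D$, which proves (c).
\end{proof}

\section{Proofs in Section~\ref{sec:rates}}\label{app:rates}

Each upper bound follows from the second part of Theorem~\ref{thm:add} once the localized risk is bounded. As in \cite{LG22}, our bounds are uniform in $\lambda$, so the dependence of $\lambda_t$ on the data causes no difficulty. Recall from Lemma~\ref{lem:epochs} that round $t\ge2$ uses at least $t/3$ observations.

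\subsection{Well-specified models}

\begin{lemma}\label{lem:point}
Let $\pi$ be vertex-valued, and suppose that $\max_{w\in\calS}c_\lambda(x)^\top(w-\pi(x))\le2\omega(x)$ for all $x$. Then
\[
\varepsilon(\pi,\lambda)\le\E_x\big[2\omega(x)\one\{\gamma(x)\le4\omega(x)\}\big].
\]
\end{lemma}

\begin{proof}
The expression in the definition of $\varepsilon$ is the mean over $x$ of
\[
c_\lambda(x)^\top(w-\pi(x))-\tfrac12c_{\lambda^*}(x)^\top(w^*(x)-w)-\tfrac12c_{\lambda^*}(x)^\top(w^*(x)-\pi(x)),
\]
evaluated at $w=\pi'(x)$. This is affine in $w$, so it suffices to consider vertices $w$. If $w$ and $\pi(x)$ both have the mean outcome of $w^*(x)$, the expression is zero. Otherwise it is at most $2\omega(x)-\gamma(x)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plug}]
For all $\lambda\in\Lambda$, the plug-in policy satisfies the hypothesis of Lemma~\ref{lem:point} with $\omega(x)=C\|\hat\mu_N(x)-\bar\mu(x)\|$. Suppose that $\E\,\omega(x)^{\alpha+2}\le\bar\omega_N^{\alpha+2}$ for almost every $x$, where the expectation is over the data. We have $\one\{\gamma\le4\omega\}\le\min\{1,(4\omega/\gamma)^{\alpha+1}\}$. Hence the expected supremum over $\lambda$ of the localized risk is at most
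\[
2\bar\omega_N\,\E_x\min\Big\{1,\Big(\frac{4\bar\omega_N}{\gamma(x)}\Big)^{\alpha+1}\Big\}
\le2\bar\omega_N\int_0^1A(4\bar\omega_N)^\alpha y^{-\frac\alpha{\alpha+1}}\,dy\le C\bar\omega_N^{1+\alpha}.
\]
In case (a), Hoeffding's inequality allows $\bar\omega_N=CN^{-1/2}$.

In case (b), replace each observed entry by a Bernoulli variable with that mean. This preserves $\bar\mu$. Theorem 3.2 of \cite{AT07} concerns binary responses with a $\beta$-H\"older regression function, under the strong density assumption. It provides a local polynomial estimator whose error at almost every $x$ is at least $y$ with probability at most $C_1\exp(-C_2N^{2\beta/(2\beta+p)}y^2)$, for all $y>0$. So we may take $\bar\omega_N=CN^{-\beta/(2\beta+p)}$. Summing over the rounds proves both upper bounds.

For the lower bound we use Theorem 3.5 of \cite{AT07}. It concerns binary classification with a $\beta$-H\"older function $f(x)=\bbP(Y=1\mid x)$, the strong density assumption, and $\bbP(0<|f(x)-\frac12|\le y)\le Cy^\alpha$. If $\alpha\beta\le p$, every classifier based on $T$ samples has worst-case expected excess risk $\Omega(T^{-\beta(1+\alpha)/(2\beta+p)})$ over this class.

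Embed these problems by taking $\calS=\mathrm{conv}\{0,e_1,e_2\}$, $r=(Y,1-Y)$, $V=0$, $m=1$ and $b=1$. Then $\varphi(\lambda)=\lambda$ and $\psi(s)=2(s-1)_+\le s^2$, so the budget is regular. Also, $\gamma(x)\ge\min\{|2f(x)-1|,\frac12\}$ when $f(x)\ne\frac12$, and $\gamma(x)=\frac12$ otherwise. Hence Assumption~\ref{as:margin} holds with a common constant.

Given an online algorithm and $T$ samples, average its policies over the rounds and over its internal randomness to get a policy $\bar\pi$. The expected value of $\OPT-\rew(\bar\pi)$ is $\Reg_T/T$. Predict $Y=1$ when $\bar\pi(x)_1\ge\bar\pi(x)_2$. Where this prediction is not optimal, $\bar\pi(x)$ puts weight at most $\frac12$ on the better action, and so it loses at least $\frac12|2f(x)-1|$. The classifier therefore has expected excess risk at most $2\Reg_T/T$, and the lower bound follows.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:margin}]
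Let $\lambda_i^*>0$ and $0<y\le\lambda_i^*$, so that $\lambda^*\pm ye_i\in\Lambda$. At either of these prices, the best decision gains at most $(y-\gamma(x))_+$ over $w^*(x)$. Hence
\[
\varphi(\lambda^*\pm ye_i)\le\pm y\big(b_i-\con_i(w^*)\big)+Ay^{1+\alpha}.
\]
The linear term is nonpositive for one of the two signs, so $\psi(s)\ge sy-Ay^{1+\alpha}$. For small $s$, take $y=(s/(2A))^{1/\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
When the confidence bounds hold, optimism gives
\[
\max_{w\in\calS}c_{\lambda_t}(x)^\top(w-\pi_t(x))\le2\omega_t(x,\pi_t(x))\quad\text{for all }x .
\]
When they fail, the localized risk is still at most $1+mZ$. For every $y>0$, we have $2\omega\one\{\gamma\le4\omega\}\le2y\one\{\gamma\le4y\}+2\omega^2/y$. Since $x_t$ is independent of $\mathcal F_{t-1}$, Lemma~\ref{lem:point} gives
\[
\E\sum_{t\le\tau}\varepsilon(\pi_t,\lambda_t)\le CTy^{1+\alpha}+2W/y+C .
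\]
Take $y=(W/T)^{1/(2+\alpha)}$.
\end{proof}

\subsection{Misspecified models}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Let $f_{\pi,\lambda}:=(r-V\lambda)^\top(\pi(x)-\pi^*(x))$ and $J_\pi:=\one\{\pi(x)\ne\pi^*(x)\}$. Let $\hat\pi$ be the ERM policy at price $\lambda$. For every $\pi'\in\Pi$,
\[
L(\pi',\lambda)-L(\hat\pi,\lambda)\le|(\bbP-\bbP_N)f_{\pi',\lambda}|+|(\bbP-\bbP_N)f_{\hat\pi,\lambda}| .
\]
For $y\in(0,1]$, the hypothesis and Young's inequality give $y\,\bbP J_\pi\le\frac12\Delta(\pi)+Cy^{1+\alpha}$. Hence
\[
\sup_{\lambda\in\Lambda}\varepsilon(\hat\pi,\lambda)\le2X+Cy^{1+\alpha},\qquad
X:=\sup_{\pi,\lambda,\pm}\big\{\pm(\bbP-\bbP_N)f_{\pi,\lambda}-y\,\bbP J_\pi\big\}\ \ge0 .
\]
The expression in $X$ is affine in $\lambda$, so we may restrict $\lambda$ to the $2^m$ vertices of $\Lambda$.

We bound $\E X$ by offset symmetrization \cite{LRS15}. Put $\tilde f:=\pm f_{\pi,\lambda}-\frac y2J_\pi$, so that $|\tilde f|\le BJ_\pi$ with $B=2+mZ$. The expression in $X$ equals $(\bbP-\bbP_N)\tilde f-\frac y2(\bbP+\bbP_N)J_\pi$. Introducing a ghost sample and independent random signs $\sigma_s$, we obtain
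\[
\E X\le\frac2N\,\E\sup_{\pi,\lambda,\pm}\ \sum_{s\le N}\Big(\sigma_s\tilde f(x_s,r_s,V_s)-\frac y2J_\pi(x_s)\Big).
\]
Given the data, the supremum is over at most $M:=2^{m+1}(3N)^h$ distinct sums. By Hoeffding's lemma, each such sum $U$ satisfies $\E_\sigma\exp(yU/B^2)\le1$. Therefore $\E X\le2B^2\log M/(yN)$. Choosing $y=\min\{1,(\log M/N)^{1/(2+\alpha)}\}$, and using the boundedness of $\varepsilon$ when $\log M>N$, we get
\[
\E\sup_{\lambda\in\Lambda}\varepsilon(\hat\pi,\lambda)\le C\Big(\frac{h\log(3N)}N\Big)^{\frac{1+\alpha}{2+\alpha}} .
\]
Summing over the rounds completes the proof.
\end{proof}

\end{document}
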